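# A Short Proof of the Dynamic Regret Bound for Predictive Linear Online Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the dynamic regret theorem of Tsiamis, Karapetyan, Li, Balta and Lygeros (2024) for predictive linear online tracking (PLOT). The main step treats projected recursive least squares as a proximal update and compares its design matrix with a copy whose eigenvalues are capped. The resulting inequality replaces the online Newton analysis, including the elliptical potential lemma. It also removes the logarithmic term from the theorem. Tuned PLOT therefore has regret $\mathcal O(1+\sqrt{TV_T})$ over $T$ steps, where $V_T$ is the total variation of the target dynamics.

## 1. Introduction

To follow a moving target, a controller must anticipate its motion, and it often has to learn this motion from observations. In Linear Quadratic Tracking (LQT), a known system with state $x_t\in\mathbb R^n$ follows a target $r_t\in\mathbb R^n$. The dynamics and cost are

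$$
x_{t+1}=Ax_t+Bu_t,\qquad 
J_T(u)=\sum_{t=0}^{T-1}\big(\|x_t-r_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T-r_T\|_{Q_T}^2. \tag{1}
$$

The target obeys an autoregressive (AR) model with memory $p$ and unknown coefficients $S_t\in\mathbb R^{n\times np}$:

$$
r_{t+1}=S_{t+1}z_t,\qquad z_t=\begin{bmatrix}r_t^\top&\cdots&r_{t-p+1}^\top\end{bmatrix}^\top,\qquad t\ge-1. \tag{2}
$$

Tsiamis et al. (2024) introduced PLOT for this problem. It forecasts the target by Recursive Least Squares (RLS) with forgetting and passes the forecasts to a receding horizon controller. Their main result, Theorem 4.1, bounds its regret against the optimal non-causal controller.

Their proof imports three results: the optimal tracking law, a performance difference lemma (Foster & Simchowitz, 2020), and a stability estimate. It then proves eight lemmas and two intermediate theorems. Four of the lemmas adapt the discounted online Newton analysis of Yuan & Lamperski (2020), which allows arbitrary data. The data in (2), however, are fitted exactly by the true coefficients, and we use this from the start.

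### 1.1 Contribution

We prove the theorem for the same algorithm, for every prediction horizon and forgetting factor. The proof consists of three short lemmas and two summations, and it invokes no earlier regret result.

**One inequality for RLS.** The error before an update is at most the error after it plus the change in the prediction. The proximal form of RLS controls both, up to the trace increment of a bounded matrix (Lemma 4.4). These increments telescope. The argument needs no loss linearization or determinants, and no separate reduction for delayed feedback.

**One identity for control.** A single completion of squares gives both the optimal controller and the regret of every other controller (Lemma 4.3).

**Sharper guarantees.** The logarithmic term in the original bound disappears, so time-invariant target dynamics give constant regret. As a by-product, Appendix F shows that a fixed forgetting factor gives regret $\mathcal O(1+V_T)$, at the price of a worse dependence on the dimension.

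### 1.2 Organization and Notation

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the results, and Section 5 concludes. Appendix A discusses related work, and Appendices B–E contain the complete proof.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Weighted norms are $\|x\|_P^2=x^\top Px$ and $\|Y\|_{F,P}^2=\operatorname{tr}(YPY^\top)$. The symbol $\preceq$ denotes the semidefinite order.

## 2. Problem Statement

The controller knows $z_{-1}$ and observes $x_t,r_t$ before choosing $u_t$. Iterating (2) defines matrices $S_{t|s}$ with $r_t=S_{t|s}z_s$ for $t>s$. The assumptions are those of Tsiamis et al. (2024). As in their proofs, the bounds include the initial data.

**Assumption 2.1 (Bounded Signals).** There is $D_r>0$ with $\|r_t\|\le D_r$ for $-p\le t\le T$.

**Assumption 2.2 (Stability).** For $-1\le s<t\le T$, the matrix $S_{t|s}$ belongs to $\mathcal S\triangleq\{S\in\mathbb R^{n\times np}:\|S\|\le M\}$.

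Set $Z=\sqrt p\,D_r$ and $\tilde M=\max\{M,1\}$. Then $\|z_t\|\le Z$, and $\|S\|_F\le\sqrt n M$ for $S\in\mathcal S$.

### 2.1 Control Objective

The dynamic regret of a causal policy $\pi$ is

$$
\mathcal R(\pi)=J_T(u^\pi)-\min_u J_T(u),
$$

where the minimum is over all input sequences, for the realized target.

**Assumption 2.3 (LQT Costs).** The pair $(A,B)$ is stabilizable, $Q,R\succ0$, and $Q_T=X$ is the positive definite solution of

$$
X=Q+A^\top XA-A^\top XB\Sigma^{-1}B^\top XA,\qquad \Sigma\triangleq R+B^\top XB. \tag{3}
$$

### 2.2 LQT Optimal Controller

Define

$$
K=\Sigma^{-1}B^\top XA,\qquad F=A-BK,\qquad K_i=\Sigma^{-1}B^\top(F^\top)^iX,
$$

$$
w_t=Ar_t-r_{t+1},\qquad q_t=\sum_{i=0}^{T-t-1}K_iw_{t+i}.
$$

Lemma 4.3 will show that the optimal law is $u_t=-K(x_t-r_t)-q_t$.

Fix any $c_0>0$ and $\rho\in(0,1)$ such that $\|K_i\|\le c_0\rho^i$ for all $i\ge0$. Let $c$ satisfy

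$$
\max\{\|K_{k-1}\|,\ \|K_kA\|,\ \|K_kA-K_{k-1}\|\}\le c\rho^{k-1},\qquad k\ge1. \tag{4}
$$

The choice $c=c_0(1+\|A\|)$ always works. For the explicit pair $(c_0,\rho)$ used by Tsiamis et al., one can take $c=c_0$ (Appendix B).

## 3. Predictive Linear Online Tracking

The parameters of PLOT are a prediction horizon $W\ge1$, a forgetting factor $\gamma\in(0,1)$, and a regularizer $\varepsilon>0$.

**Target Prediction.** There is one predictor for each $k=1,\dots,W$. For fixed $k$, abbreviate $\Theta_t=S_{t+k|t}$ and write $\hat\Theta_t$ for its estimate. For $-1\le t\le k-2$, choose any $\hat\Theta_t\in\mathcal S$ and set $P_t=\varepsilon I$. The forecast made at time $t$ is $r_{t+k|t}=\hat\Theta_tz_t$. When $r_{t+k}=\Theta_tz_t$ arrives, the predictor computes

$$
\begin{aligned}
P_{t+k}&=\gamma P_t+z_tz_t^\top,\\
\hat\Theta_{t+k}&=\Pi_{\mathcal S}^{P_{t+k}}\Big(\hat\Theta_t+(r_{t+k}-\hat\Theta_tz_t)z_t^\top P_{t+k}^{-1}\Big),
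\end{aligned}\tag{5}
$$

where $\Pi_{\mathcal S}^P$ is the projection onto $\mathcal S$ in the norm $\|\cdot\|_{F,P}$.

**Receding Horizon Control.** With $r_{t|t}=r_t$ and $r_{s|t}=0$ for $s>T$, the input is

$$
u_t^\pi=-K(x_t-r_t)-\hat q_t,\qquad 
\hat q_t=\sum_{i=0}^{W-1}K_i\big(Ar_{t+i|t}-r_{t+i+1|t}\big). \tag{6}
$$

The original pseudocode also resets $r_{T|t}$ to zero when $t+W>T$. Our proof covers both conventions.

## 4. Dynamic Regret and Tuning

Let

$$
V_T\triangleq\sum_{t=1}^T\|S_t-S_{t-1}\|_F,\qquad \tilde W\triangleq\min\{W,(1-\rho)^{-1}\}.
$$

**Theorem 4.1 (Dynamic Regret).** *Under Assumptions 2.1–2.3, for every $W\ge1$ and $\gamma\in(0,1)$, PLOT satisfies*

$$
\mathcal R(\pi)\le \alpha_1\frac{\rho^{2W}T}{(1-\rho)^2}
+\alpha_2\frac{\tilde W^4V_T}{1-\gamma}
+\alpha_3\tilde W^2(T+1)(1-\gamma)+\alpha_5\tilde W^3.
$$

*The constants are given in (15) and do not depend on $T$, $W$, $\gamma$ or $V_T$.*

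Theorem 4.1 of Tsiamis et al. (2024) has $\log(1/\gamma)$ in place of $1-\gamma$ in the third term. It also has the additional positive term $\alpha_4\tilde W^3\log\frac1{1-\gamma}$. Since $1-\gamma\le\log(1/\gamma)$, their bound follows, with $\alpha_4=0$. The numerical values of our other constants differ from theirs, and Remark E.1 compares them.

**Corollary 4.2 (Tuning).** *If $W\ge\frac{\log T}{2\log(1/\rho)}$ and $1-\gamma=\min\{\tfrac12,\ \sqrt{V_T/T}+1/T\}$, then*

$$
\mathcal R(\pi)=\mathcal O\big(1+\sqrt{TV_T}\big).
$$

The proof begins with a classical identity, which appears in the regret setting in Foster & Simchowitz (2020).

**Lemma 4.3 (Completion of Squares).** *Every input sequence satisfies*

$$
J_T(u)-\min J_T=\sum_{t=0}^{T-1}\|u_t+K(x_t-r_t)+q_t\|_\Sigma^2.
$$

For PLOT, the summand is $\|\hat q_t-q_t\|_\Sigma^2$. Up to truncation, $\hat q_t-q_t$ is a geometrically weighted sum of the forecast errors $e_{t,k}\triangleq r_{t+k|t}-r_{t+k}$. The next lemma bounds one such error and is the main step.

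**Lemma 4.4 (One RLS Step).** *Let $S,\Theta\in\mathcal S$, $P\succ0$ and $\|z\|\le Z$. Put*

$$
P_+=\gamma P+zz^\top,\qquad S^*=S+(\Theta-S)zz^\top P_+^{-1},\qquad S_+=\Pi_{\mathcal S}^{P_+}(S^*).
$$

*Define the capped matrices $C=(P^{-1}+Z^{-2}I)^{-1}$ and $C_+=(P_+^{-1}+Z^{-2}I)^{-1}$. Then*

$$
\|(S-\Theta)z\|^2\le3\Delta+12M^2\operatorname{tr}(C_+-\gamma C),
$$

*where $\Delta\triangleq\gamma\|S-\Theta\|_{F,P}^2-\|S_+-\Theta\|_{F,P_+}^2$.*

However large $P$ becomes, $C\preceq Z^2I$, so no logarithm arises when the traces are summed. The terms $\Delta$ telescope up to the movement of the true coefficients,

$$
V_T^k\triangleq\sum_{t=k-1}^{T-k}\|S_{t+k|t}-S_{t|t-k}\|_F.
$$

**Theorem 4.5 (AR Prediction).** *For every $k\ge1$,*

$$
\mathcal R^{(k)}_{\rm pred}\triangleq\sum_{t=-1}^{T-k}\|e_{t,k}\|^2
\le\frac{\beta_1V_T^k}{1-\gamma}+\beta_2(T+1)(1-\gamma)+\beta_3k,
$$

*where $\beta_1=12\sqrt nM(\varepsilon+Z^2)$, $\beta_2=12npM^2Z^2$ and $\beta_3=\beta_2+12nM^2\varepsilon$.*

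Finally, Lemma C.1 gives $V_T^k\le\sqrt p\,\tilde M^2k^2V_T$. Summing over $k$ with weights $\rho^{k-1}$ proves Theorem 4.1.

## 5. Conclusion

The regret bound for PLOT follows from a completion of squares, one inequality for a proximal step, and a telescoping matrix product. The inequality uses the exact model (2). Tsiamis et al. also bound prediction regret for data that violate (2); their control theorem does not need that result, and we do not reprove it. We leave open whether the rate $\mathcal O(1+V_T)$ of Appendix F holds with constants polynomial in $np$.

## A. Additional Related Work

**Online tracking.** The only earlier proof of the PLOT theorem that we know is the original one. We keep its separation of prediction error from truncation error and its weighted Cauchy–Schwarz step. Our Lemma C.1 is the Frobenius form of its Lemma C.3, proved with one telescoping sum instead of two. Navsalkar et al. (2026) study nonlinear tracking with a different algorithm and guarantee.

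**Least squares with forgetting.** Jacobsen & Cutkosky (2024) bound the dynamic regret of the discounted Vovk–Azoury–Warmuth forecaster, and Xie et al. (2026) simplify their analysis. Wang et al. (2026) treat unprojected RLS, assuming that its iterates stay bounded. These results allow arbitrary labels, concern updates other than (5), and retain a logarithmic term. Our treatment of coefficient drift follows Zinkevich (2003) and Yuan & Lamperski (2020).

**Proximal steps and potentials.** The weighted parameter error is the classical Lyapunov function for noiseless RLS. It gives summable errors for constant parameters and bounded regressors without forgetting (Goodwin & Sin, 1984). Inequality (9) below is the standard three-point inequality for proximal updates, as used in implicit online learning (Kulis & Bartlett, 2010; Campolongo & Orabona, 2020). The matrix $C$ is the parallel sum of $P$ and $Z^2I$ (Anderson & Duffin, 1969). Potentials other than the log-determinant are studied by Carpentier et al. (2020). Our contribution is to combine the cap with the movement term of the proximal step, which we have not seen elsewhere.

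## B. Linear Quadratic Control Properties

**Proof of Lemma 4.3.** Expanding both sides and using (3) gives

$$
\|\xi\|_Q^2+\|u\|_R^2+\|A\xi+Bu\|_X^2=\|\xi\|_X^2+\|u+K\xi\|_\Sigma^2. \tag{7}
$$

Let $\xi_t=x_t-r_t$ and $v_t=u_t+K\xi_t$. Since $A\xi_t+Bu_t=\xi_{t+1}-w_t$, summing (7) gives

$$
J_T=\|\xi_0\|_X^2+\sum_{t=0}^{T-1}\big(\|v_t\|_\Sigma^2+2w_t^\top X\xi_{t+1}-\|w_t\|_X^2\big).
$$

By the recursion $\xi_{t+1}=F\xi_t+Bv_t+w_t$, the vector $\xi_{s+1}$ equals $\sum_{t\le s}F^{s-t}Bv_t$ plus terms independent of $v$. The part of $J_T$ linear in $v_t$ is therefore

$$
2\sum_{s=t}^{T-1}w_s^\top XF^{s-t}Bv_t=2q_t^\top\Sigma v_t.
$$

Hence $J_T=\text{const}+\sum_t\|v_t+q_t\|_\Sigma^2$. The sum vanishes for the inputs $u_t=-K\xi_t-q_t$, so the constant is $\min J_T$. ∎

**Explicit decay constants.** Taking $u=-K\xi$ in (7) gives $F^\top XF\preceq X-Q\preceq\rho^2X$ whenever $\rho^2\ge1-\lambda_{\min}(Q)/\|X\|$. Thus $\|F^i\|\le(\|X\|\|X^{-1}\|)^{1/2}\rho^i$.

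By (3), $F^\top XA=X-Q$. The three matrices in (4) are therefore $\Sigma^{-1}B^\top(F^\top)^{k-1}$ multiplied by $X$, $X-Q$ and $-Q$, respectively. Each of these factors has norm at most $\|X\|$, so one may take

$$
c=c_0=\|R^{-1}\|\,\|B\|\,\|X\|\,(\|X\|\|X^{-1}\|)^{1/2}.
$$

## C. Autoregressive Systems

Let $E=[I_n\ 0\ \cdots\ 0]$. Write (2) as $z_t=\mathcal A_tz_{t-1}$, where the first block row of $\mathcal A_t$ is $S_t$ and the other rows shift the entries of $z_{t-1}$. Put $\Phi_{t|s}=\mathcal A_t\cdots\mathcal A_{s+1}$ and $\Phi_{s|s}=I$. Then

$$
S_{t|s}=E\Phi_{t|s},\qquad \mathcal A_t-\mathcal A_s=E^\top(S_t-S_s).
$$

Each of the $p$ block rows of $\Phi_{t|s}$ is either some $S_{j|s}$ or a block row of the identity. Hence $\|E\Phi_{t|s}\|\le\tilde M$ and $\|\Phi_{t|s}\|\le\sqrt p\,\tilde M$.

**Lemma C.1 (Multi-step Variation).** $V_T^k\le\sqrt p\,\tilde M^2k^2V_T$.

*Proof.* Replacing the factors one at a time gives

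$$
\Phi_{t+k|t}-\Phi_{t|t-k}=\sum_{j=1}^k\Phi_{t+k|t+j}\,E^\top(S_{t+j}-S_{t+j-k})\,\Phi_{t+j-k-1|t-k}. \tag{8}
$$

Multiply by $E$ on the left and take norms:

$$
\|S_{t+k|t}-S_{t|t-k}\|_F\le\sqrt p\,\tilde M^2\sum_{j=1}^k\|S_{t+j}-S_{t+j-k}\|_F.
$$

For each $j$, the sum of $\|S_{t+j}-S_{t+j-k}\|_F$ over $t$ is at most $kV_T$, because each increment $S_i-S_{i-1}$ lies in at most $k$ windows. ∎

## D. Proofs for Prediction

### D.1 Proof of Lemma 4.4

Consider the quadratic

$$
g(Y)=\gamma\|Y-S\|_{F,P}^2+\|(Y-\Theta)z\|^2.
$$

Its gradient vanishes at $S^*$, so $g(Y)=g(S^*)+\|Y-S^*\|_{F,P_+}^2$. The Pythagorean inequality for projection onto the convex set $\mathcal S$ thus reads $g(S_+)+\|S_+-\Theta\|_{F,P_+}^2\le g(\Theta)$. With $N=S-S_+$, this is

$$
\gamma\|N\|_{F,P}^2+\|(S_+-\Theta)z\|^2\le\Delta. \tag{9}
$$

It remains to bound $Nz$. Inversion reverses the semidefinite order, so $C\preceq P$. Likewise, $P_+\succeq\gamma P$ gives $C_+^{-1}\preceq\gamma^{-1}C^{-1}$, that is, $C_+-\gamma C\succeq0$.

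Since $zz^\top\preceq P_+$ and $\|z\|\le Z$, we have $z^\top C_+^{-1}z\le2$. Therefore

$$
zz^\top\preceq2C_+\preceq2\gamma P+2(C_+-\gamma C).
$$

Multiply by $N$ and $N^\top$, take traces, and use $\|N\|\le2M$:

$$
\|Nz\|^2\le2\gamma\|N\|_{F,P}^2+8M^2\operatorname{tr}(C_+-\gamma C). \tag{10}
$$

Finally, $(S-\Theta)z=(S_+-\Theta)z+Nz$ and $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$. Inserting (10) and then (9) proves the lemma. ∎

### D.2 Proof of Theorem 4.5

Apply Lemma 4.4 to (5) for $-1\le t\le T-k$. With $C_t=(P_t^{-1}+Z^{-2}I)^{-1}$, it gives

$$
\|e_{t,k}\|^2\le3\Delta_t+12M^2\operatorname{tr}(C_{t+k}-\gamma C_t),
$$

$$
\Delta_t=\gamma\|\hat\Theta_t-\Theta_t\|_{F,P_t}^2-\|\hat\Theta_{t+k}-\Theta_t\|_{F,P_{t+k}}^2.
$$

There are at most $T+1$ values of $t$, and $0\le\operatorname{tr}C_t\le npZ^2$. The sum of $\operatorname{tr}(C_{t+k}-C_t)$ leaves at most $k$ positive terms uncancelled. Hence

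$$
\sum_t\operatorname{tr}(C_{t+k}-\gamma C_t)\le npZ^2\big(k+(T+1)(1-\gamma)\big). \tag{11}
$$

For $t\le k-2$, the positive term of $\Delta_t$ is at most $4\gamma nM^2\varepsilon$. For $t\ge k-1$, pair it with the negative term of $\Delta_{t-k}$. Since $\gamma\le1$, the pair is at most

$$
\gamma\operatorname{tr}\big((2\hat\Theta_t-\Theta_t-\Theta_{t-k})P_t(\Theta_{t-k}-\Theta_t)^\top\big)
\le4\gamma\sqrt nM\,\|P_t\|\,\|\Theta_t-\Theta_{t-k}\|_F.
$$

Induction in (5) gives $\|P_t\|\le(\varepsilon+Z^2)/(1-\gamma)$. Dropping the unpaired negative terms, we obtain

$$
\sum_t\Delta_t\le4\gamma nM^2\varepsilon k+\frac{4\gamma\sqrt nM(\varepsilon+Z^2)}{1-\gamma}V_T^k. \tag{12}
$$

The theorem follows from (11), (12) and $\gamma\le1$. ∎

## E. Regret of the PLOT Algorithm

### E.1 Proof of Theorem 4.1

Substitute $r_{t+k|t}=r_{t+k}+e_{t,k}$ in (6) for $t+k\le T$, and collect terms:

$$
\hat q_t-q_t=\sum_{k=1}^{\min\{W,T-t\}}L_ke_{t,k}+\delta_t,\qquad
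\delta_t=\begin{cases}-\sum_{i=W}^{T-t-1}K_iw_{t+i},&t+W\le T,\\ K_{T-t}Ar_T,&t+W>T.\end{cases}
$$

Here $L_k=K_kA-K_{k-1}$ for $k<W$, and $L_W=-K_{W-1}$. If $r_{T|t}$ is reset to zero in the second case, the term $k=T-t$ is absent and $\delta_t=K_{T-t-1}r_T$.

By (4), $\|L_k\|\le c\rho^{k-1}$. In the first case, $\|\delta_t\|\le c(1+\|A\|)D_r\rho^W/(1-\rho)$. In the second, $\|\delta_t\|\le cD_r\rho^{T-t-1}$ under either convention.

We also have

$$
\sum_{k=1}^Wk^j\rho^{k-1}\le j!\,\tilde W^{j+1},\qquad j=0,1,2. \tag{13}
$$

Indeed, the sum is at most $W^{j+1}$. Term by term, it is also at most the $j$th derivative of $\sum_{i\ge0}\rho^i$, which equals $j!(1-\rho)^{-j-1}$.

Put $\kappa=2c^2\|\Sigma\|$. By Cauchy–Schwarz and (13) with $j=0$,

$$
\|\hat q_t-q_t\|_\Sigma^2\le\kappa\tilde W\sum_{k=1}^{\min\{W,T-t\}}\rho^{k-1}\|e_{t,k}\|^2+2\|\Sigma\|\,\|\delta_t\|^2.
$$

Summing over $t$ and using Lemma 4.3 gives

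$$
\mathcal R(\pi)\le\kappa\tilde W\sum_{k=1}^W\rho^{k-1}\mathcal R^{(k)}_{\rm pred}
+\kappa D_r^2\left(\frac{(1+\|A\|)^2\rho^{2W}T}{(1-\rho)^2}+\tilde W\right). \tag{14}
$$

Insert Theorem 4.5 and Lemma C.1, apply (13), and use $\tilde W\ge1$. This proves the theorem with

$$
\alpha_1=\kappa(1+\|A\|)^2D_r^2,\quad
\alpha_2=2\kappa\sqrt p\,\tilde M^2\beta_1,\quad
\alpha_3=\kappa\beta_2,\quad
\alpha_5=\kappa(\beta_3+D_r^2). \tag{15}
$$

∎

### E.2 Proof of Corollary 4.2

We have $\rho^{2W}T\le1$ and $\tilde W\le(1-\rho)^{-1}$. The choice of $\gamma$ gives

$$
(T+1)(1-\gamma)\le2+2\sqrt{TV_T},\qquad \frac{V_T}{1-\gamma}\le\max\{2V_T,\sqrt{TV_T}\}.
$$

Since $V_T\le2\sqrt nMT$, we also have $V_T=\mathcal O(\sqrt{TV_T})$. ∎

**Remark E.1 (Numerical Constants).** Take $c=c_0$. In the original $\alpha_2$, read $M^2$ as $\tilde M^2$, as Lemma C.3 of Tsiamis et al. requires. Then our $\alpha_1$ equals theirs, and our $\alpha_2$ and $\alpha_3$ are at most $6$ and $12$ times theirs.

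These absolute factors can be traded back for the logarithm by using their determinant estimate in place of (10). In Appendix D.1, let $e=(S-\Theta)z$ and $\ell=z^\top P_+^{-1}z$. Then

$$
\Delta\ge g(S^*)=(1-\ell)\|e\|^2,\qquad \ell\le-\log(1-\ell)=\log\frac{\det P_+}{\det(\gamma P)}.
$$

Every forecast error has norm at most $D_r+MZ$, so summation gives

$$
\mathcal R^{(k)}_{\rm pred}\le\sum_t\Delta_t+np(D_r+MZ)^2\Big((T+1)\log\tfrac1\gamma+k\log\tfrac{\varepsilon+Z^2}{\varepsilon(1-\gamma)}\Big).
$$

Together with (12)–(14), this gives their bound with their $\alpha_1,\dots,\alpha_4$. For $\alpha_2$, their printed value contains a factor $(1-\gamma)^{-1}\ge4\gamma$, which absorbs the difference.

Only $\alpha_5$ increases, by $\kappa(2\gamma nM^2\varepsilon+D_r^2)$. The first summand arises because their Theorem D.1 bounds half the squared error. The second accounts for the zero padding at the end of the horizon.

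## F. Regret Without Tuning

This appendix is not needed for Theorem 4.1. It replaces (10) by an estimate that uses the AR structure of the regressors. Controlling a regressor by its predecessors through the Cayley–Hamilton theorem is a known device for time-invariant systems (Ghai et al., 2020; Tsiamis & Pappas, 2020).

**Theorem F.1.** *Fix $\gamma\in(0,1)$ and let $W\ge\frac{\log T}{2\log(1/\rho)}$. Under Assumptions 2.1–2.3, PLOT satisfies $\mathcal R(\pi)=\mathcal O(1+V_T)$. The implied constant depends on $\gamma$ and may be exponentially large in $np$, or larger.*

*Proof.* All implied constants below are independent of $t$, $k$, $T$ and $V_T$. Fix $k$, and put $d=np$ and $\Psi_t=\Phi_{t+k|t}$. Then $z_{t+k}=\Psi_tz_t$ and $\|\Psi_t\|\le\sqrt p\,\tilde M$.

For $dk-1\le t\le T-k$, let $s=t-dk$ and

$$
\nu_t=\sum_{i=1}^{d-1}\|\Psi_{s+ik}-\Psi_{s+(i-1)k}\|.
$$

We have $\nu_t=\mathcal O(1)$. Summing (8) as in Lemma C.1 gives $\sum_t\nu_t=\mathcal O(k^2V_T)$.

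By induction on $i$, $z_{s+ik}=\Psi_s^iz_s+\mathcal O(\nu_t)$ for $0\le i\le d$. The Cayley–Hamilton theorem for $\Psi_s$ therefore gives scalars $a_i=\mathcal O(1)$ such that

$$
z_t=\sum_{i=1}^da_iz_{t-ik}+\mathcal O(\nu_t).
$$

By (5), $\gamma P_t\succeq\gamma^d\sum_{i=1}^dz_{t-ik}z_{t-ik}^\top$. For $N=\hat\Theta_t-\hat\Theta_{t+k}$, it follows that

$$
\|Nz_t\|^2=\mathcal O\big(\gamma\|N\|_{F,P_t}^2+\nu_t\big).
$$

Combined with (9), this gives $\|e_{t,k}\|^2=\mathcal O(\Delta_t+\nu_t)$.

The first $dk$ errors are each $\mathcal O(1)$, and every $\Delta_t$ is nonnegative by (9). Thus (12) and Lemma C.1 give $\mathcal R^{(k)}_{\rm pred}=\mathcal O(k+k^2V_T)$. Substituting in (14) and using (13) completes the proof. ∎
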